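# Hiding Exploration: Truthful Multi-Armed Bandit Mechanisms against an Adversary Who Sees the Ad

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing truthful corruption-robust pay-per-click auctions assume that clicks are corrupted before the displayed ad is known. We remove this assumption. There are $K$ agents and $T$ rounds. The adversary corrupts an unknown number $C$ of rounds in advance and attacks up to $B$ more after seeing the ad. Given $B$, our mechanism is truthful for every realization of its coins and of the clicks, and has welfare regret

$$O\Big((K\log K)^{1/3}T^{2/3}+C+KB\log\big(e+\tfrac{T}{KB}\big)\Big).$$

When $C=0$, a variant pays the optimal $O(KB)$ for the attacks, whereas $\epsilon$-greedy and every deterministic truthful mechanism pay $\Omega(\sqrt{KBT})$ for $KB\le T$. We also show that attacks force a trade-off between welfare and revenue, which our mechanism attains.

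## 1. Introduction

A platform that sells an ad slot by the click must learn click-through rates while it sells. This is a multi-armed bandit (MAB) problem whose inputs can be manipulated in two ways: advertisers may misreport their values, and bots may falsify clicks.

Abernethy, Kumar, Lykouris and Xu (2020) gave a mechanism that resists both. With $C$ corrupted rounds, $\hat C=\max\{C,T^{1/3}\}$ and a gap parameter $\Delta$, their main theorem bounds the welfare regret by $\widetilde O(KT^{2/3}+\min\{\hat C/\Delta,\sqrt{\hat CT}\})$. Their revenue bound is $\widetilde O(KT^{2/3}+\sqrt{\hat CT})$. Xu, Kumar and Abernethy (2023) improved the welfare bound to $\widetilde O(K^{1/3}T^{2/3}+C)$ using $\epsilon$-greedy.

Both mechanisms are truthful because they learn only from a few exploration rounds that ignore the bids. Both are robust because the adversary moves before the ad is chosen and so rarely hits those rounds. A bot, however, loads the page before it clicks. If it sees an ad that would not have won the auction, it has found an exploration round, and it can spend its whole budget on such rounds. This leads to our question:

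*Can a truthful mechanism be as robust as an unconstrained bandit algorithm when the adversary sees the displayed ad?*

**Our results.** We call a change made after the ad is seen an *attack*. We allow $B$ attacks in addition to the $C$ corruptions. Put $R_0=(K\log(2K))^{1/3}T^{2/3}$.

For welfare, the answer is yes. Our mechanism has regret $O(R_0+C+KB\log(e+T/(KB)))$ without knowing $C$ (Theorem 3). For $C=0$, a variant reduces the cost of attacks to $O(KB)$ (Theorem 4), which is optimal even without incentives. In contrast, $\epsilon$-greedy under any tuning and all deterministic truthful mechanisms have regret $\Omega(\min\{T,\sqrt{KBT}\})$ (Proposition 7 and Theorem 8).

For example, take $K=2$ and $B=T^{2/3}$. Then $\epsilon$-greedy has linear regret at $\epsilon=T^{-1/3}$ and regret $\Omega(T^{5/6})$ at every $\epsilon$, while our regret is $\widetilde O(T^{2/3})$. At $B=0$, Theorem 3 implies both earlier welfare rates and contains no factor of $\log T$.

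For revenue, attacks have a polynomial price. If our mechanism spends $W$ rounds on exploration, its revenue regret is $O(W+C+KBT/W)$ (Theorem 5). The term $KBT/W$ is necessary in the range where it dominates by a logarithmic factor (Theorem 9). The guarantees of our main mechanism extend to agents who are learning their values (Theorem 6).

The mechanism needs an upper bound on the number of attacks, and this cannot be avoided (Remark 1).

**Our techniques.** We learn only from bid-independent exploration rounds, but we disguise them. In each auction, a random agent receives a heavy-tailed bonus. An agent who trails the leader by $g$ then wins with probability proportional to $1/g$. These wins are *decoys*. Their clicks are never used for learning, so they create no incentive across rounds, and the adversary cannot tell them from exploration.

The decoys limit the bias in an agent's estimate to a small fraction of her apparent gap. Apparent gaps are themselves corrupted, but their errors contract from one epoch to the next. Private randomness thus helps even though the adversary sees the arm it produces.

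Several ingredients are borrowed. Exploration separation is due to Babaioff et al. (2014) and Devanur and Kakade (2009). Sampling inversely to the gap goes back to Abe and Long (1999). The recursion on gap estimates across epochs follows Gupta et al. (2019). Theorem 4 uses the nested intervals of NewCB (Babaioff et al., 2015), widened as in Lykouris et al. (2018). What we add is the use of discarded, bid-dependent displays to protect the bid-independent ones.

**Related work.** The closest works are the two discussed above. Babaioff et al. (2014) prove an $\Omega(K^{1/3}T^{2/3})$ welfare lower bound for mixtures of exploration-separated rules. Our mechanisms belong to this class, within which $R_0$ is therefore optimal up to $(\log K)^{1/3}$.

If bids are submitted once, rebates are allowed, and truthfulness holds only on average over the coins, then regret $\widetilde O(\sqrt{KT})$ is possible. This was shown for stochastic clicks by Babaioff et al. (2015) and for obliviously chosen clicks by Hu and Simchi-Levi (2026). We do not improve those attack-free rates. By Remark 1, mechanisms that attain them suffer linear regret under $\widetilde O(\sqrt{T/K})$ attacks.

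Without incentives, corruptions were introduced by Lykouris et al. (2018), and a loss of $\Omega(C)$ is unavoidable (Gupta et al., 2019). Attacks were studied by Jun et al. (2018) and Liu and Shroff (2019). For known $B$, Wang et al. (2024) obtain regret $O(\sqrt{KT\log T}+KB)$ by deterministic elimination, and show that every algorithm loses $\Omega(KB)$ when $KB<T$. Liu et al. (2024) compare the two adversaries in linear bandits. We use their description of an attacker by her planned response to each arm.

## 2. Model

There are $K\ge2$ agents, one slot, and $T\ge K\log(2K)$ rounds. Logarithms are natural unless marked, and $O(\cdot)$ hides absolute constants.

**Classical PPC setting.** In a pay-per-click (PPC) auction, agent $j$ has an unknown click-through rate (CTR) $\rho_j\in[0,1]$ and a private value $\mu_j\in[0,1]$ per click. In round $t$ she bids $b_j^t\in[0,1]$. The principal displays an agent $a^t$ and sets a price $p^t\in[0,b^t_{a^t}]$, which is paid only if a click is reported.

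Let $u_j=\rho_j\mu_j$. For the analysis, order the agents so that $u_1\ge u_2\ge\cdots$, and put $\Delta_j=u_1-u_j$.

**PPC with corruptions and attacks.** After the bids, round $t$ proceeds as follows.

1. Nature draws fresh independent clicks $x_j^t\sim\mathrm{Bernoulli}(\rho_j)$.
2. The adversary sees $x^t$ and replaces it by $y^t\in\{0,1\}^K$. The round is *corrupted* if $y^t\ne x^t$.
3. The principal tosses fresh coins and chooses $a^t$ and $p^t$.
4. The adversary sees $a^t$ and chooses the reported click $c^t\in\{0,1\}$. The round is *attacked* if $c^t\ne y^t_{a^t}$.

The principal's only feedback is $c^t$. The adversary knows the instance, the mechanism, the bids and the entire past. She learns the current coins and price when the round ends. On every run, at most $C$ rounds are corrupted and at most $B$ are attacked. The principal knows $B$ but not $C$. The case $B=0$ is the click model of Abernethy et al. (2020).

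**Regret and performance of mechanism.** We keep their benchmarks:

$$\mathrm{WelReg}(T)=\sum_t\Delta_{a^t},\qquad \mathrm{RevReg}(T)=Tu_2-\sum_tp^t\rho_{a^t}.$$

For revenue we study the *expected shortfall* $\mathbb E[\mathrm{RevReg}(T)_+]$, where $z_+=\max\{z,0\}$. It is at least the expected revenue regret.

**Truthfulness requirement.** A *click table* specifies the click that is reported if agent $j$ is displayed in round $t$, for all $j$ and $t$.

**Definition 1 (Truthful mechanism).** *A mechanism is truthful if, for every click table, every outcome of its coins and every sequence of competing bids, bidding $\mu_j$ in all rounds maximizes $\sum_{t:a^t=j}c^t(\mu_j-p^t)$ over all bid sequences of agent $j$.*

This implies truthfulness in expectation for every distribution over tables. As in earlier work, the table is held fixed when bids are compared. The definition therefore does not cover bids meant to change the adversary's later behavior. Our regret bounds hold against fully adaptive adversaries. Bids are truthful except in Section 4.

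**Desiderata.** We want to keep the $T^{2/3}$ rate and pay about $C+KB$ in welfare for the adversary, as one must even without incentives.

## 3. Truthful attack-robust mechanism when agents know their value

**Description of our mechanism.** Let $M=\lfloor\log_2T\rfloor$ and $N_m=2^m$. For $0\le m\le M$, epoch $m$ is $I_m=\{N_m,\dots,2N_m-1\}\cap[T]$. Each epoch runs weighted second-price auctions, with weights estimated from the previous epoch's exploration rounds. Let $Q_j^t$ indicate that round $t$ is an exploration round displaying $j$.

> **Algorithm 1: Decoy Mechanism**
>
> **Parameters:** $B$ and $\epsilon\in(0,1]$. **Initialize:** $q=\epsilon/K$ and $w_j^0=1$ for all $j$.
>
> In epoch $m$, set $\lambda_m=\min\{1,8KB/N_m\}$. In each round $t\in I_m$:
>
> 1. Receive the bids. Independently draw $J^t$ uniformly from $[K]$ and $\upsilon^t$ uniformly from $(0,1]$. Set $\xi^t=\lambda_m/\upsilon^t$.
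> 2. *Exploration round*, independently with probability $\epsilon$: display $J^t$ at price $0$.
> 3. *Exploitation round*, otherwise: give agent $j$ the bonus $\xi_j=\xi^t\mathbf 1\{j=J^t\}$ and the score $s_j=w_j^mb_j^t+\xi_j$. Display the agent $a$ of highest score, breaking ties in a fixed order. Her price is $(\max_{i\ne a}s_i-\xi_a)_+/w_a^m$, or $0$ if $w_a^m=0$.
>
> After epoch $m<M$, set $w_j^{m+1}=\min\big\{1,\frac1{qN_m}\sum_{t\in I_m}Q_j^tc^t\big\}$.

**Lemma 1.** *Algorithm 1 is truthful, and $0\le p^t\le b^t_{a^t}$.*

*Proof.* Once the table and the coins are fixed, no weight or bonus depends on any bid. It therefore suffices to consider one round. Agent $j$'s outcome does not depend on her bid if the round explores or if $w_j^m=0$, and she then pays nothing.

Otherwise let $\theta=(\max_{i\ne j}s_i-\xi_j)/w_j^m$, which does not depend on her bid. She wins with bids above $\theta$, loses with bids below $\theta$, and pays $\theta_+$ per click when she wins. Bidding $\mu_j$ is optimal, and every winning bid is at least $\theta_+$. □

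**Welfare guarantee.** Let $\pi_j^t\ge q$ be the probability that $a^t=j$, given the past and the current bids. Let $C_m$ and $B_m$ count the corrupted and attacked rounds of epoch $m$. The next lemma charges an attack $1/\pi_j^t$, although an attack that hits an exploration round has weight $1/q$ in the estimate.

**Lemma 2.** *For any rule used in the exploitation rounds, and each $m<M$, there is a random variable $Z_m\ge0$ such that on every run and for all $j$,*

$$|w_j^{m+1}-\rho_j|\le Z_m+\frac{C_m}{N_m}+\frac1{N_m}\sum_{\substack{t\in I_m\text{ attacked}\\ a^t=j}}\frac1{\pi_j^t}.\tag{1}$$

*It satisfies $\mathbb EZ_m\le6\sqrt{\log(2K)/(qN_m)}$, and $\Pr\big[Z_m>6\sqrt{\ell/(qN_m)}\big]\le2Ke^{-\ell}$ for every $\ell>0$.*

*Proof sketch.* Given all that the adversary knows when she sees $j$, the round explores with probability $q/\pi_j^t$. The actual effect of her attacks differs from their conditional mean effect by a martingale, whose variance is no larger in order than that of the sampling noise. Appendix A.1 has the full proof. □

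**Theorem 3.** *For every $\epsilon\in[R_0/T,1]$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{WelReg}(T)]\le167\,\epsilon T+11\,C+96\,KB\log_2\max\Big\{8,\frac T{KB}\Big\},$$

*where the last term is $0$ if $B=0$. The choice $\epsilon=R_0/T$ gives regret $O\big(R_0+C+KB\log(e+\frac T{KB})\big)$.*

*Proof sketch.* An agent with apparent gap $g>\lambda_m$ is displayed about $8B/g$ times or more in the epoch. Attacks therefore bias her weight by at most $g/8$. We track the part of each estimation error that exceeds $\Delta_j/4$. It shrinks by a factor of four per epoch, while epochs only double in length. The decoys cost at most $8KB$ per epoch in apparent welfare. Appendix A.2 has the full proof. □

When there are only attacks, an agent's decoys can stop once she is clearly behind. This removes the logarithm from the attack term. The variant and its proof are in Appendix A.3.

**Theorem 4.** *There is a truthful mechanism that, for $C=0$, satisfies*

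$$\mathbb E[\mathrm{WelReg}(T)]\le O\big((K\log T)^{1/3}T^{2/3}\big)+36\,KB.$$

**Revenue guarantee.** An error that is a small fraction of the runner-up's gap does not change the winner, but it does change the price. Revenue is therefore more sensitive to attacks than welfare. The proof of the next theorem is in Appendix A.4.

**Theorem 5.** *For every $\epsilon\in[R_0/T,1]$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{RevReg}(T)_+]\le73\,\epsilon T+4\,C+14\,KB/\epsilon.$$

Optimizing $\epsilon$, which does not require knowing $C$, gives $O(R_0+C+\sqrt{KBT})$.

## 4. Extensions when agents do not know their value

Agents who are still learning their values will bid inaccurately. We measure this by

$$e_m=\max_{t\in I_m,\;j\in[K]}\rho_j|b_j^t-\mu_j|,\qquad \mathcal E=\sum_{m=0}^MN_me_m.$$

The following behavioral model is from Abernethy et al. (2020).

**Definition 2 (Confidence bidding).** *Agents are $(\gamma,\delta)$-confidence bidding if, with probability at least $1-\delta$, all bids satisfy $|b_j^t-\mu_j|\le4\gamma\sqrt{2\hat C\log T/(\rho_jt)}$.*

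**Theorem 6.** *For arbitrary adaptively chosen bids in $[0,1]$, Theorems 3 and 5 hold with the additional terms $6\,\mathbb E\mathcal E$ and $\mathbb E\mathcal E$, respectively. Under $(\gamma,\delta)$-confidence bidding, $\mathbb E\mathcal E\le20\gamma\sqrt{\hat CT\log T}+2\delta T$.*

*Proof.* Appendices A.2 and A.4 carry the terms $e_m$ throughout and prove the first claim. On the event of Definition 2, $e_m\le4\gamma\sqrt{2\hat C\log T/N_m}$. Now use $\sum_{m\le M}\sqrt{N_m}\le3.42\sqrt T$. Outside that event, $\mathcal E\le2T$. □

## 5. Limits on truthful attack-robust mechanisms

The proofs for this section are in Appendix B.

**Exploration without decoys.** The $\epsilon$-greedy mechanism explores uniformly with probability $\epsilon$ and otherwise runs a weighted second-price auction. An agent's weight is her click frequency in past exploration rounds. We take the weight to be $0$ before her first sample and break ties in a fixed order.

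**Proposition 7.** *For $C=0$, $B\ge1$ and every $\epsilon\in(0,1]$, the worst-case expected welfare regret of $\epsilon$-greedy is $\Omega(\epsilon T+\min\{T,KB/\epsilon\})$. In particular, it is $\Omega(\min\{T,\sqrt{KBT}\})$.*

**Randomization is necessary.** Without incentives, deterministic algorithms pay only $O(KB)$ for attacks. Truthfulness rules this out.

**Theorem 8.** *Every deterministic truthful mechanism, even one that knows $B$ and $C$, has worst-case expected welfare regret at least $\frac1{20}\min\{T,\sqrt{K(B+C)T}\}$.*

**Welfare against revenue.** The next result needs only a weak form of truthfulness.

**Theorem 9.** *Let $B\ge1$ and $C=0$. Consider a mechanism for which, in the absence of an adversary, truthful bidding maximizes expected utility. Suppose that its expected shortfall is at most $V$ for every instance and every adversary with $B$ attacks.*

*(a) If its expected welfare regret without an adversary is always at most $W$, where $KB\le W\le T/32$, then*

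$$2V+W\log\frac{eT}W\ \ge\ \frac{KBT}{256\,W}.$$

*(b) Whatever its welfare regret, if $B\le V\le T/32$, then $V^2\log(eT/V)\ge BT/640$.*

Suppose that $W\le T/32$ and

$$R_0+KB\log\Big(e+\frac T{KB}\Big)\le W\le\sqrt{\frac{KBT}{512\log(eT)}}.$$

Algorithm 1 with $\epsilon=W/T$ then has welfare regret $O(W)$ and shortfall $O(KBT/W)$, while part (a) gives $V\ge KBT/(1024W)$. The trade-off is thus tight up to constants in this range. By part (b), the term $\sqrt{KBT}$ for revenue alone is optimal up to a factor $O(\sqrt{K\log T})$.

**Remark 1.** *The regret cannot degrade gracefully with an unknown number of attacks. This is a known argument (Liu and Shroff, 2019; Wang et al., 2024), repeated here to track $K$.*

*Suppose an algorithm has regret at most $R$ without an adversary. Take $\rho_1=1$ and $\mu_1=\frac12$, and give all other agents CTR $0$ and value $1$. Some $j\ne1$ has at most $4R/K$ expected displays. With probability at least $\frac12$, she therefore has at most $B=\lfloor8R/K\rfloor$ displays. Now set $\rho_j=1$ and erase her first $B$ clicks. The expected regret becomes at least $(T-B)/4$.*

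*So no algorithm with regret $O(R_0)$ tolerates more than $O(R_0/K)$ attacks. Algorithm 1 can be set to tolerate $R_0/(K\log T)$ attacks at the cost of a constant factor in welfare regret.*

# Supplementary Material

## A. Omitted proofs from Section 3

### A.1. Proof of Lemma 2

Let $\mathcal F^{t-1}$ contain the adversary's private randomness, everything before round $t$, and the bids $b^t$. Let $c_j^t$ be the click she would report if $a^t=j$, and put $z_j^t=c_j^t-y_j^t$. These quantities are determined by $\mathcal F^{t-1}$ and $x^t$, and the coins of round $t$ are independent of both.

Let $A_j^t=\mathbf 1\{a^t=j\}$, and define

$$D_j^t=\Big(\frac{Q_j^t}q-1\Big)c_j^t+(x_j^t-\rho_j)-\Big(\frac{A_j^t}{\pi_j^t}-1\Big)z_j^t.$$

Given $\mathcal F^{t-1}$ and $x^t$, the indicators $Q_j^t$ and $A_j^t$ have means $q$ and $\pi_j^t\ge q$. Hence, given $\mathcal F^{t-1}$, each of the three summands has mean zero, absolute value at most $1/q$, and second moment at most $1/q$. So the $D_j^t$ are martingale differences with $|D_j^t|\le3/q$ and conditional second moment at most $9/q$. Lemma 11 gives the claimed bounds for

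$$Z_m=\min\Big\{1,\ \frac1{N_m}\max_j\Big|\sum_{t\in I_m}D_j^t\Big|\Big\}.$$

Since $Q_j^tc^t=Q_j^tc_j^t$, rearranging the definition gives

$$\frac{Q_j^tc^t}q-\rho_j=D_j^t+(y_j^t-x_j^t)+\frac{A_j^tz_j^t}{\pi_j^t}.$$

The second term on the right vanishes unless round $t$ is corrupted. The third vanishes unless it is attacked and $a^t=j$. Average over the $N_m$ rounds of $I_m$. Capping the estimate at $1$ does not increase its error, and the resulting error is at most $1$. This proves (1). □

We record one consequence. Let $\mathcal Z=\sum_{m<M}N_mZ_m$. Since $\sum_{m<M}\sqrt{N_m}\le\sqrt T/(\sqrt2-1)$,

$$\mathbb E\mathcal Z\le15\sqrt{KT\log(2K)/\epsilon}\le15\,\epsilon T\qquad\text{whenever }\epsilon\ge R_0/T.\tag{2}$$

### A.2. Proof of Theorem 3

We allow arbitrary bids, with $e_m$ and $\mathcal E$ as in Section 4. Both vanish for truthful bids. For $t\in I_m$,

$$|w_j^mb_j^t-u_j|\le|w_j^m-\rho_j|+e_m.\tag{3}$$

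Define

$$r_m=\max_j\big(|w_j^m-\rho_j|-\Delta_j/4\big)_+,\qquad h_m=r_m+e_m,\qquad g_j^t=\max_iw_i^mb_i^t-w_j^mb_j^t.$$

**Apparent gaps.** By (3), $|w_j^mb_j^t-u_j|\le\Delta_j/4+h_m$ for every $j$. It follows that $\max_iw_i^mb_i^t$ lies within $h_m$ of $u_1$. Therefore

$$\tfrac34\Delta_j-2h_m\le g_j^t\le\tfrac54\Delta_j+2h_m.\tag{4}$$

**Effect of attacks.** We claim that the last term of (1) is at most $\lambda_m+\Delta_j/4+h_m/4$ whenever $\lambda_m<1$. If $B=0$, the term is zero. Otherwise $\lambda_m=8KB/N_m>0$.

Agent $j$ is displayed, in either type of round, whenever $J^t=j$ and $\xi^t>g_j^t$. Thus $1/\pi_j^t\le K\max\{1,g_j^t/\lambda_m\}$. There are at most $B$ attacks, so by (4) the term is at most

$$\frac{KB}{N_m}\Big(1+\frac{\frac54\Delta_j+2h_m}{\lambda_m}\Big)=\frac{\lambda_m}8+\frac{5\Delta_j}{32}+\frac{h_m}4.$$

This proves the claim. Substituting it in (1) gives

$$r_{m+1}\le Z_m+C_m/N_m+\lambda_m+h_m/4.\tag{5}$$

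Inequality (5) also holds when $\lambda_m=1$, because $r_{m+1}\le1$.

**Summing over epochs.** Put $H=\sum_{m\le M}N_mh_m$ and $\Lambda=\sum_{m\le M}N_m\lambda_m$. Multiply (5) by $N_{m+1}=2N_m$ and sum over $m<M$. Using $N_0r_0\le1$, we get $H-\mathcal E\le1+2\mathcal Z+2C+2\Lambda+H/2$. Hence

$$H\le2+4\mathcal Z+4C+4\Lambda+2\mathcal E.\tag{6}$$

**Regret.** Exploration costs at most $\epsilon T$ in expectation. In an exploitation round, (4) gives $\Delta_{a^t}\le\frac43g^t_{a^t}+\frac83h_m$.

An agent with $g_j^t>0$ wins only if $J^t=j$ and $\xi^t\ge g_j^t$. This has conditional probability at most $\lambda_m/(Kg_j^t)$. The conditional mean of $g^t_{a^t}$ in an exploitation round is therefore at most $\lambda_m$. By (2), (6) and $\epsilon T\ge1$,

$$\mathbb E[\mathrm{WelReg}(T)]\le\epsilon T+\tfrac43\Lambda+\tfrac83\mathbb EH\le167\,\epsilon T+11\,C+12\Lambda+6\,\mathbb E\mathcal E.$$

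It remains to bound $\Lambda=\sum_m\min\{2^m,8KB\}$ for $B\ge1$. Epochs with $2^m\le8KB$ contribute at most $16KB$ in total. If $T>8KB$, there are at most $1+\log_2(T/(8KB))$ other epochs, each contributing $8KB$. So $\Lambda\le8KB\log_2\max\{8,T/(KB)\}$. □

### A.3. Proof of Theorem 4

**The mechanism.** The bound is trivial if $K\log T>T$. Otherwise let $\epsilon=(K\log T/T)^{1/3}$. Keep the epochs, exploration rounds and weights of Algorithm 1, and put

$$\zeta_m=6\sqrt{3\log T/(qN_m)},\qquad\beta_m=\zeta_m+KB/N_m.$$

Each agent has an interval $[\mathrm{LCB}_j,\mathrm{UCB}_j]$, initially $[0,1]$. After epoch $m$, its new endpoints are the projections of $w_j^{m+1}\pm\beta_m$ onto the old interval. The intervals are thus nonempty, nested, and determined by the exploration rounds. The active set in round $t$ is

$$S=\{j:\mathrm{UCB}_j\,b_j^t\ge\max_i\mathrm{LCB}_i\,b_i^t\}.$$

It contains every maximizer of $\mathrm{LCB}_i\,b_i^t$. An exploitation round displays $J^t$ if $J^t\in S$. Otherwise it displays the *leader* $\arg\max_{j\in S}w_j^mb_j^t$, with ties broken in a fixed order. The price is the infimum of the bids with which the winner would still win this round.

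**Truthfulness.** If the winner raises her bid, she stays active and no other agent becomes active. If she won as $J^t$, she still does. If she won as the leader, then $J^t$ stays inactive and she stays the leader. Each exploitation round is thus a monotone allocation with a threshold price. Bids do not affect later rounds, so the argument of Lemma 1 applies.

**The active set.** Under truthful bids, $S$ equals a fixed set $S_m$ throughout epoch $m$. Nesting of the intervals gives $S_{m+1}\subseteq S_m$. Let $G$ be the event that $Z_m\le\zeta_m$ for all $m<M$. By Lemma 2, it fails with probability at most $2KM/T^3\le2/T$.

Assume $G$. An agent $j\in S_m$ has $\pi_j^t\ge1/K$ in all epochs $k\le m$. For those epochs, (1) gives

$$|w_j^{k+1}-\rho_j|\le\zeta_k+KB_k/N_k\le\beta_k.\tag{7}$$

Her interval in epoch $m+1$ therefore contains $\rho_j$ and has length at most $2\beta_m$.

We show by induction that agent $1$ stays active, starting from $S_0=[K]$. Suppose $1\in S_m$. A maximizer $i$ of $\mathrm{LCB}_i\mu_i$ in epoch $m+1$ lies in $S_{m+1}\subseteq S_m$. Hence $\mathrm{LCB}_i\mu_i\le u_i\le u_1\le\mathrm{UCB}_1\mu_1$, and $1\in S_{m+1}$.

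Every $j\in S_{m+1}$ satisfies $\mathrm{UCB}_j\mu_j\ge\mathrm{LCB}_1\mu_1$, so $\Delta_j\le4\beta_m$.

**Regret.** Let $\Gamma=\sum_{m<M}N_m\zeta_m=O(\epsilon T)$. Exploration and epoch $0$ cost at most $\epsilon T+1$.

On $G$, (7) shows that the leader of epoch $m+1$ has gap at most $2(\zeta_m+KB_m/N_m)$. Leaders therefore cost at most $4\Gamma+4KB$ on $G$.

The expected cost of exploitation rounds that display $J^t\in S$ is at most the expectation of

$$\frac1K\sum_j\Delta_j\sum_{m<M:\,j\in S_{m+1}}N_{m+1}.$$

Fix $j$ with $\Delta_j>0$. On $G$, each $m$ in the inner sum has $\Delta_j\le8\zeta_m$ or $N_m\le8KB/\Delta_j$. After multiplication by $\Delta_j$, terms of the first kind total at most $16\Gamma$. Terms of the second kind form a geometric sum of at most $32KB$.

The failure of $G$ adds $O(1)$. The total is $O(\epsilon T)+36KB$. □

### A.4. Proof of Theorem 5

Again allow arbitrary bids. Let $d_m=\max_j|w_j^m-\rho_j|$. Using $\pi_j^t\ge q$ in (1) gives

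$$\sum_{m\le M}N_md_m\le1+2\mathcal Z+2C+2KB/\epsilon.\tag{8}$$

Consider an exploitation round $t\in I_m$ with winner $a$, and let $v=\max_{i\ne a}w_i^mb_i^t\le1$. One of agents $1$ and $2$ differs from $a$, so (3) gives $v\ge u_2-d_m-e_m$. The price satisfies

$$w_a^mp^t=\big(\max_{i\ne a}s_i-\xi_a\big)_+\ge(v-\xi^t)_+\ge v-\min\{1,\xi^t\}.$$

The equality also holds if $w_a^m=0$, since the winning score is then $\xi_a$. Because $p^t\le1$, we have $\rho_ap^t\ge w_a^mp^t-d_m$. Hence

$$(u_2-\rho_ap^t)_+\le2d_m+e_m+\min\{1,\xi^t\}.$$

If $B=0$, then $\xi^t=0$. Otherwise $\mathbb E\min\{1,\xi^t\}=\lambda_m\log(e/\lambda_m)\le2\sqrt{\lambda_m}$. The bonuses thus contribute at most

$$2\sum_{m\le M}\sqrt{8KBN_m}\le20\sqrt{KBT}\le10\,\epsilon T+10\,KB/\epsilon.$$

Exploration contributes at most $\epsilon T$. Combining these bounds with (2), (8) and $\epsilon T\ge1$ gives

$$\mathbb E[\mathrm{RevReg}(T)_+]\le73\,\epsilon T+4C+14KB/\epsilon+\mathbb E\mathcal E.\qquad\square$$

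## B. Omitted proofs from Section 5

In this appendix, agents keep their labels when the instance changes. We use the envelope argument of Myerson (1981): if $U(z)=zX(z)-P(z)\ge zX(z')-P(z')$ for all $z,z'$, with $X$ bounded, then $U$ is convex and Lipschitz, $X$ is nondecreasing, and $U'=X$ almost everywhere.

### B.1. Proof of Proposition 7

If one agent has $u_j=1$ and the rest have $u_j=0$, exploration costs at least $\epsilon T/2$. This proves the first term, and it proves the whole claim when $\epsilon>1/8$.

Assume $\epsilon\le1/8$ and let $k=\lceil4\epsilon T/(KB)\rceil$. Set all CTRs to $1$. The agent $i$ who is last in the tie-breaking order has value $1$, and all others have value $1-1/k$. The adversary erases the click on displays number $1,k+1,\dots,(B-1)k+1$ of agent $i$.

Let $G$ be the event that the first exploration round, if any, does not display $i$, and that $i$ is explored at most $kB$ times. Markov's inequality gives $\Pr[G]\ge\frac12-\frac14=\frac14$.

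On $G$, we show by induction that $i$ wins no exploitation round. Before the first exploration all scores are zero, and she loses the tie. Afterwards, some other agent has score $1-1/k$. All displays of $i$ so far were explorations, and at least a $1/k$ fraction of them were erased. Her score is therefore at most $1-1/k$, and she loses again.

The expected regret is at least $(T/4-\epsilon T)/k\ge T/(8k)=\Omega(\min\{T,KB/\epsilon\})$. □

### B.2. Proof of Theorem 8

Agent $1$ has CTR $1$ and a variable value $z$. All other agents have value $1$. We consider only tables whose first row consists of ones.

**Prices reveal thresholds.** This step adapts the observability argument of Babaioff et al. (2014) and Devanur and Kakade (2009). Fix a table $c$. Let $\alpha_t(z;c)$ indicate that agent $1$ is displayed in round $t$ when she always bids $z$, and let $p_t(z;c)$ be the price in that round.

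Apply truthfulness to the table obtained from $c$ by zeroing all rounds after $t$. This leaves the first $t$ rounds unchanged. Her utility at value $0$ is $0$, so the envelope argument gives

$$\sum_{s\le t}\alpha_s(z;c)\big(z-p_s(z;c)\big)=\int_0^z\sum_{s\le t}\alpha_s(y;c)\,dy.$$

Subtracting the same identity for $t-1$ yields

$$\alpha_t(z;c)\big(z-p_t(z;c)\big)=\int_0^z\alpha_t(y;c)\,dy.\tag{9}$$

Let $\theta_t(c)=\sup(\{0\}\cup\{z:\alpha_t(z;c)=0\})$. By (9), if $\alpha_t(z;c)=0$ then $\alpha_t(\cdot\,;c)$ vanishes almost everywhere below $z$. Therefore

$$\alpha_t(z;c)=\mathbf 1\{z>\theta_t(c)\}\quad\text{for almost every }z.\tag{10}$$

There are finitely many pairs $(t,c)$, so almost every $z$ satisfies (10) for all of them. Call such a $z$ *generic*. Taking $z=1$ in (9) shows that $\theta_t(c)=p_t(1;c)$ whenever $\alpha_t(1;c)=1$.

**Two instances without an adversary.** Assume $B+C\ge1$, and let $R>0$ be any upper bound on the worst-case expected regret. Give all agents other than $1$ CTR $\frac12$, and let $c$ be the random table. Let $L(z)$ count the rounds that agent $1$ loses when she bids $z$ on $c$.

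At $z=1$, the regret bound gives $\mathbb EL(1)\le2R$. Some $j\ne1$ then has at most $2R/(K-1)\le4R/K$ expected displays in this run. Put

$$\sigma=\min\Big\{\frac12,\ \frac{K(B+C)}{16R}\Big\}.$$

Fix a generic $z\in(\frac12+\frac\sigma3,\frac12+\frac{2\sigma}3)$. The regret bound at this value gives $\mathbb EL(z)\le3R/\sigma$.

**The attacked instance.** Keep this value $z$ and raise $\rho_j$ to $\frac12+\sigma$. Each display of agent $1$ now costs at least $\sigma/3$.

From the genuine table $x$, the adversary privately forms a table $c$ by erasing each click of $j$ independently with probability $\sigma/(\frac12+\sigma)$. Then $c$ has the same law as above. She simulates, online, the run on $c$ in which agent $1$ bids $1$.

Let $c'$ be $x$ with only those erasures applied that occur in rounds where the simulation displays $j$. The simulated choice in a round depends only on earlier rounds. The expected number of these erasures is therefore at most $4\sigma R/K\le(B+C)/4$.

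She presents $c'$ to the real mechanism, implementing the first $C$ erasures as corruptions and the next $B$ as attacks, and then stops. With probability at least $\frac34$, she presents all of $c'$.

The tables $c$ and $c'$ agree on every entry that the simulation reads. Their runs at bid $1$ therefore coincide, including the prices. So $\theta_t(c')=\theta_t(c)$ in every round that agent $1$ wins in the simulation. By (10), she wins at least $T-L(z)-L(1)$ rounds when she bids $z$ on $c'$. Hence

$$R\ge\frac\sigma3\Big(\frac{3T}4-\frac{3R}\sigma-2R\Big)\ge\frac{\sigma T}4-\frac{4R}3,$$

which gives $R\ge3\sigma T/28$. Depending on the value of $\sigma$, either $R\ge3T/56$ or $R^2\ge3K(B+C)T/448$. Both imply the theorem. □

### B.3. Proof of Theorem 9

Write $\mathrm{Rev}=\sum_tp^t\rho_{a^t}$, and let $n_j$ count the displays of agent $j$. We first show that the adversary can conceal an increase in the runner-up's CTR.

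**Lemma 10.** *Consider an instance without an adversary in which $u_1=\frac12$, an agent $j$ has $\rho_j=\mu_j=\frac12$, and $u_i\le\frac14$ for all $i\ne1$. Suppose that $\mathbb E[\mathrm{Rev}]\le T/4+F$ and $\mathbb En_j\le n$, where $B/2\le n\le T/8$. Then $2V+F\ge BT/(32n)$.*

*Proof.* Let $\sigma=B/(4n)\le\frac12$. Raising $\rho_j$ to $\frac12+\sigma$ raises the revenue benchmark to $T/4+\sigma T/2$.

Suppose first that, whenever $j$ is displayed and clicked, the adversary erases the click with probability $\sigma/(\frac12+\sigma)$, with no limit on erasures. The mechanism's transcript then has the same law as in the original instance. The expected number of erasures is $\sigma\mathbb En_j\le B/4$.

Let $G$ be the event that there are at most $B$ erasures and $n_j\le T/2$. Markov's inequality gives $\Pr[G]\ge\frac12$. On $G$, the adversary who stops after $B$ erasures produces the same transcript.

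Let $\mathrm{Rev}$ denote the revenue of this transcript under the original CTRs. Agent $j$'s prices are at most $\frac12$. On $G$, the revenue under the new CTRs is therefore at most $\mathrm{Rev}+\sigma T/4$. It follows that

$$V\ge\frac12\cdot\frac{\sigma T}4-\mathbb E(\mathrm{Rev}-T/4)_+.$$

In the original instance,

$$\mathbb E(\mathrm{Rev}-T/4)_+=\mathbb E[\mathrm{Rev}-T/4]+\mathbb E(T/4-\mathrm{Rev})_+\le F+V.$$

Thus $2V+F\ge\sigma T/8=BT/(32n)$. □

In both parts of the theorem, agent $1$ has CTR $1$ and value $z\in[\frac14,\frac12]$. Let $X(z)$ and $U(z)$ be her expected number of displays and her expected utility, so that $U'=X$ almost everywhere. Truthful agents have nonnegative utility because prices do not exceed bids. At $z=\frac12$ the welfare is at most $T/2$, so

$$\mathbb E[\mathrm{Rev}]\le T/2-U(\tfrac12).\tag{11}$$

We also use $\int_0^1\min\{T,a/s\}\,ds=a\log(eT/a)$ for $0<a\le T$.

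**Part (a).** Give every other agent CTR $\frac12$ and value $\frac12$. The welfare bound implies $T-X(z)\le\min\{T,W/(z-\frac14)\}$. Hence

$$U(\tfrac12)\ge\int_{1/4}^{1/2}X(z)\,dz\ge T/4-W\log(eT/W).$$

At $z=\frac12$, some $j\ne1$ has $\mathbb En_j\le4W/(K-1)\le8W/K$. By (11), Lemma 10 applies with $n=8W/K$ and $F=W\log(eT/W)$. This proves (a).

**Part (b).** Give agent $2$ CTR $\frac12$ and value $\frac12$, and give any remaining agents value $0$. Let $Y(z)$ be agent $2$'s expected number of displays.

If her value were $2z$ instead, we would have $u_1=u_2=z$. Expected revenue would then be at least $Tz-V$, leaving her expected utility at most $V$. By bidding $\frac12$, she could obtain at least $(2z-\frac12)Y(z)/2$. Truthfulness therefore gives

$$Y(z)\le\min\{T,\ V/(z-\tfrac14)\}.$$

Return to value $\frac12$. Agent $2$ pays at most $Y(z)/4$ in expectation, and agent $1$ pays $zX(z)-U(z)$. Expected revenue is at least $T/4-V$. So, for almost every $z$,

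$$\Big(\frac{U(z)}z\Big)'=\frac{zX(z)-U(z)}{z^2}\ge\frac{T/4-V}{z^2}-4\min\Big\{T,\frac V{z-1/4}\Big\}.$$

Integrating over $[\frac14,\frac12]$ and using $U(\frac14)\ge0$ gives

$$2U(\tfrac12)\ge T/2-2V-4V\log(eT/V).$$

By (11), Lemma 10 applies with $n=4V$ and $F=3V\log(eT/V)$. Hence $5V\log(eT/V)\ge BT/(128V)$, which is (b). □

## C. Auxiliary lemma

The following is a standard Bernstein-type bound.

**Lemma 11.** *For each $j\in[K]$, let $D_j^1,\dots,D_j^N$ be martingale differences with $|D_j^t|\le3/q$ and conditional second moments at most $9/q$. Let $Z=\min\{1,\max_j|\sum_tD_j^t|/N\}$. Then $\mathbb EZ\le6\sqrt{\log(2K)/(qN)}$, and $\Pr[Z>6\sqrt{\ell/(qN)}]\le2Ke^{-\ell}$ for every $\ell>0$.*

*Proof.* For the first claim take $\ell=\log(2K)$. If $\ell>qN$, both claims follow from $Z\le1$.

Otherwise let $\eta=\frac13\sqrt{q\ell/N}\le q/3$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, applied conditionally in each round, gives

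$$\mathbb E\exp\Big(\pm\eta\sum_tD_j^t\Big)\le\exp(9\eta^2N/q)=e^\ell.$$

Summing over $j$ and both signs gives $\mathbb Ee^{\eta NZ}\le2Ke^\ell$. Since $2\ell/(\eta N)=6\sqrt{\ell/(qN)}$, Jensen's inequality gives the first claim and Markov's inequality gives the second. □
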